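# Limits of the Network Calculus Algorithmic Toolbox for Ultimately Pseudo-Periodic Functions: A Dichotomy for Pseudo-Inverse and Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Calculus (NC) software works with piecewise affine curves that are ultimately pseudo-periodic (UPP). Zippo, Nikolaus and Stea gave algorithms for the pseudo-inverses and the composition of such curves, with much faster variants for ultimately affine (UA) operands. It is natural to ask which other classes of operands can be handled efficiently.

In this paper, we answer this question for nested uses of these operators. We consider finite-valued, non-decreasing, unbounded curves, and any class of them that contains the rate-latency curves and the leaky-bucket curve $1+t$. If all curves in the class are UA, delay bounds and equality of expressions can be checked in polynomial time. If a single curve is not UA, whatever its shape, both problems are coNP-complete, and they are coNEXP-complete when intermediate results can be reused. Nine fixed operands suffice for hardness. Unless P = NP, this rules out polynomial-time constant-factor approximation of delay bounds, as well as evaluation in time polynomial in the input and the minimal output. We also prove coNP-completeness for delay bounds of round-robin hierarchies with binary-encoded weights, and for an equivalence problem on integer division left open by Ibarra, Leininger and Moran in 1982.

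## 1 Introduction

Network Calculus (NC) derives worst-case guarantees for a flow by combining curves that constrain its traffic and its service [1, 2, 3]. Bouillard and Thierry [4] made these computations effective. They showed that piecewise affine, ultimately pseudo-periodic (UPP) curves have finite representations, and gave algorithms for the min-plus operators on them (see also [5]). Zippo, Nikolaus and Stea [6] added the two pseudo-inverses and composition, which appear in the analysis of round-robin schedulers [5, 7].

The algorithms of [6] are linear in the number of segments that they scan, but composition multiplies periods, so this number can be large. The authors obtain much shorter periods when an operand is ultimately affine (UA), and propose to look for further special cases. They also note that their results need not be minimally represented, and doubt that minimization can be done a priori.

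Hardness is known for other NC computations, such as sub-additive closure [4, 8] and exact worst-case delays in feed-forward networks [9], and for response times, which involve sums of stair functions [10]. For composition, the closest results that we know come from other fields. Ibarra, Leininger and Moran [11] studied chains of multiplications and integer divisions by constants, which are compositions of stair functions. They proved that inequivalence on a bounded range is NP-complete, and left the complexity of unrestricted equivalence open. Thompson's group $F$, a specific group of piecewise affine homeomorphisms, has a coNP-complete power word problem [12] and a PSPACE-complete compressed word problem [13]. On the tractable side, compositions of affine maps with $\max\{t,0\}$ have linearly many pieces [14, Proposition 5.16]. These results concern particular functions, and do not say which classes of UPP curves are tractable.

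In this paper, we show that the boundary lies exactly at the UA curves. Our curves are finite-valued, non-decreasing and unbounded. Expressions that apply composition and pseudo-inverses to UA curves can be evaluated in polynomial time. In contrast, for **every** non-UA curve $g$, there are eight fixed rate-latency or leaky-bucket curves such that the following holds for expressions over these and $g$.

- Checking a delay bound and checking equality are coNP-complete. For programs, which may reuse intermediate results, they are coNEXP-complete.
- The delay bound is NP-hard to approximate within any constant factor, even if only composition is used.
- Unless P = NP, an expression cannot be evaluated in time polynomial in its size and in the size of the minimal representation of its value. For programs of size $n$, we obtain an unconditional lower bound of $2^{n^{\Omega(1)}}$ steps, on instances whose value is one fixed curve.

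These bounds concern an unbounded number of nested operators, so they are consistent with the linear bounds of [6] for a single one. We also treat two concrete families, namely round-robin hierarchies with binary-encoded weights and the chains of [11]. The second result answers the question of [11], to which we know of no earlier answer.

The paper proceeds as follows. Section 2 recalls the NC notions that we use, and Section 3 states the dichotomy. Section 4 shows that every non-UA curve can imitate the floor function. Section 5 derives the lower bounds from this. Section 6 treats the two concrete families, and Section 7 concludes.

## 2 Network Calculus Basics

If a flow has arrival curve $\alpha$ and receives service curve $\beta$, its delay is at most [2]

$$h(\alpha,\beta)=\sup_{t\ge0}\ \inf\{s\ge 0\mid \alpha(t)\le\beta(t+s)\}.$$

We write $[x]^+=\max\{x,0\}$. The *rate-latency* curves are $\beta_{R,\theta}(t)=R[t-\theta]^+$ with rational $R>0$ and $\theta\ge0$. They include the *constant-rate* curves $\lambda_R(t)=Rt$. As in [6], a *leaky-bucket* curve is $\gamma_{\sigma,\rho}(t)=\sigma+\rho t$.

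The operators that we study are the composition $(f\circ g)(t)=f(g(t))$ and the lower and upper pseudo-inverses

$$f^{-1}_\downarrow(y)=\inf\{t\mid f(t)\ge y\},\qquad f^{-1}_\uparrow(y)=\inf\{t\mid f(t)>y\},$$

where $t$ ranges over the domain of $f$. Directly from the definitions,

$$h(\alpha,\beta)=\sup_{t\ge0}\left[\beta^{-1}_\downarrow(\alpha(t))-t\right]^+. \tag{1}$$

## 3 Mathematical Background and Notation

We write $\|x\|$ for the distance from $x$ to the nearest integer, $[x\pm\delta]$ for $[x-\delta,x+\delta]$, and $\tau_s(t)=t+s$. Powers of maps denote iterated composition. A number is *dyadic* if it has the form $k/2^n$ with $k,n$ integers.

**Definition 1 (Curve).** A *curve* is a non-decreasing, unbounded, piecewise affine function $f:\mathbb Q_+\to\mathbb Q_+$ with rational breakpoints that is UPP. This means that, for some rationals $T_f\ge0$ and $d_f,c_f>0$, called the start, length and height,

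$$f(t+d_f)=f(t)+c_f\qquad\text{for all }t\ge T_f .$$

A curve is *UA* if it is affine on some half-line.

Curves may be discontinuous. As in the main pseudo-inverse theorems of [6], ultimately constant and infinite functions are excluded. A *representation* of $f$ lists $T_f,d_f,c_f$ and the points and open segments of $f$ on $[0,T_f+d_f[$, with numbers in binary.

**Definition 2 (Expression and Program).** An *expression* over a set of curves $\mathcal C$ is a term built with composition and the two pseudo-inverses from representations of curves in $\mathcal C$. A *program* is a list of assignments, each of which either introduces such a representation or applies one operator to earlier results. Its value is the last result.

**Definition 3 (Problems).** The problem DELAY asks whether $h(\alpha,\beta)\le D$, for a given rational $D\ge0$. The problem EQUALITY asks whether $\alpha=\beta$. In both, $\alpha$ and $\beta$ are given by expressions or by programs.

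Our main result is the following.

**Theorem 4 (Dichotomy).** *Let $\mathcal C$ be a set of curves that contains all rate-latency curves and $\gamma_{1,1}$.*

1. *If every curve in $\mathcal C$ is UA, then DELAY and EQUALITY are in P for expressions over $\mathcal C$.*
2. *Otherwise, both are coNP-complete for expressions over $\mathcal C$, and coNEXP-complete for programs over $\mathcal C$.*

Hardness is proved in Theorems 14 and 16. The upper bounds are given by the next proposition, whose proof is in Appendix A.

**Proposition 5.** *For arbitrary curves, DELAY and EQUALITY are in coNP for expressions and in coNEXP for programs. For expressions over UA curves, the value can be computed, and both problems decided, in polynomial time.*

## 4 Rounding with an Arbitrary Non-UA Curve

In this section and the next, we fix a non-UA curve $g$. Anything that depends only on $g$ counts as a constant. Section 4.1 normalizes $g$ and removes its transient. Section 4.2 builds an approximate floor function from it, and Section 4.3 makes high precision cheap.

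### 4.1 From curves to words

Extend the pseudo-periodic part of $g$ to a non-decreasing, piecewise affine map $\bar g:\mathbb R\to\mathbb R$, and let $\rho=c_g/d_g$. Call $s\in\mathbb R$ an *essential period* if $\bar g(t+s)=\bar g(t)+\rho s$ for all $t$ outside a locally finite set.

The essential periods form a group. The points where $\bar g$ is not locally affine form a non-empty, locally finite set. By monotonicity, this set is invariant under every essential period. Hence the group is $d\mathbb Z$, where $d=d_g/p$ for a positive integer $p$. Put $c=\rho d$ and

$$G(t)=\bar g(dt)/c .$$

Then $G(t+p)=G(t)+p$ for all $t$. The identity $G(t+1)=G(t)+1$ holds for one-sided limits, and therefore at all points of continuity. The least positive essential period of $G$ is $1$.

Our nine operands are

$$\mathcal B_g=\{\,g,\ \lambda_d,\ \lambda_{1/c},\ \lambda_2,\ \lambda_{1/2},\ \lambda_3,\ \lambda_{1/3},\ \gamma_{1,1},\ \beta_{1,1}\,\}.$$

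A *word* is a composition of the letters $G,\lambda_2,\lambda_{1/2},\lambda_3,\lambda_{1/3},\tau_1,\tau_{-1}$, regarded as maps of $\mathbb R$. Every word is non-decreasing. Since $\lambda_a\circ\tau_s\circ\lambda_{1/a}=\tau_{as}$, Horner's rule writes the translation by $k/(2^a3^b)$ as a word of length $O(a+b+\log(|k|+2))$. A word can also be given by a program, in which an $n$-th power takes $O(\log n)$ lines.

**Proposition 6.** *Let $u$ be a word, possibly with the additional letter $G^{-1}_\downarrow$. One can compute in polynomial time an expression over $\mathcal B_g$ for the curve*

$$t\mapsto[u(t+L)-L]^+,$$

*where $L$ is a positive multiple of $p$. If $u$ is given by a program, one can compute a program for this curve in polynomial time. A pseudo-inverse is used only for the letter $G^{-1}_\downarrow$.*

*Proof.* Replace $G$ by $\lambda_{1/c}\circ g\circ\lambda_d$, and $G^{-1}_\downarrow$ by the lower pseudo-inverse of that curve. Replace $\tau_1$ by $\gamma_{1,1}$ and $\tau_{-1}$ by $\beta_{1,1}$. There is a constant $T_0\ge1$ such that, for $t\ge T_0$, each letter agrees with its replacement and takes a value of at least $t/3$. So, if $u$ has length $\ell$, it agrees with its replacement for $t\ge3^\ell T_0$.

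Take $n=2\ell+\lceil\log_2T_0\rceil$ and $L=2^np$. The curves $t+L$ and $[t-L]^+$ are $\lambda_2^n\circ\gamma_{1,1}^p\circ\lambda_{1/2}^n$ and $\lambda_2^n\circ\beta_{1,1}^p\circ\lambda_{1/2}^n$. For a program, $\ell$ and $n$ have polynomially many bits. ∎

### 4.2 Properties of compositions of $G$ and translations

**Definition 7 ($\delta$-floor).** Let $0<\delta\le1/8$. A non-decreasing map $r:\mathbb R\to\mathbb R$ is a *$\delta$-floor* if

$$r([j+\delta,\,j+1-\delta])\subseteq[j\pm\delta]\qquad\text{for all }j\in\mathbb Z .$$

By monotonicity, a $\delta$-floor satisfies, for every real $t$,

$$\lfloor t-\delta\rfloor-\delta\ \le\ r(t)\ \le\ \lfloor t+\delta\rfloor+\delta. \tag{2}$$

The next proof adapts the contractible-interval argument for minimal group actions on the circle [15, 16] to maps that need be neither continuous nor invertible.

**Theorem 8.** *For every $0<\delta\le1/8$, some composition of $G$ and dyadic translations is a $\delta$-floor.*

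*Proof.* For closed bounded intervals, write $I\to I'$ if some such composition $u$ satisfies $u(I+j)\subseteq I'+j$ for all $j\in\mathbb Z$. This relation is transitive. We have $I\to I'$ whenever $I$ is shorter than $I'$, by a dyadic translation. We also have

$$[a,b]\to[G(a^-),G(b^+)].$$

Call $I$ *contractible* if $I\to I'$ for arbitrarily short intervals $I'$. Let $\kappa$ be the supremum of the lengths of contractible intervals. Every interval shorter than $\kappa$ is contractible.

First, $\kappa\le1$. Indeed, if $I$ contains $a$ and $a+1$ and $I\to I'$, then $I'$ meets $I'+1$, so its length is at least $1$.

Second, $\kappa>0$. The map $G$ grows by $1$ over a unit period and is not affine, so it has a segment of slope $\sigma<1$. An interval shorter than this segment can be translated into it and shrunk by the factor $\sigma$, as often as we like.

Now suppose that neither $t$ nor $t+\kappa$ is a breakpoint, and that $G(t+\kappa)-G(t)<\kappa$. For $\kappa'$ slightly larger than $\kappa$, we then have $[t,t+\kappa']\to I'$ with $I'$ shorter than $\kappa$. This makes $[t,t+\kappa']$ contractible, which is impossible. Therefore

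$$G(t+\kappa)-G(t)-\kappa\ \ge\ 0$$

outside a locally finite set. The left-hand side is piecewise affine. Its integral over any unit interval is zero, because $G(t)-t$ is $1$-periodic almost everywhere. It thus vanishes outside a locally finite set. So $\kappa$ is an essential period, and $\kappa=1$.

In particular, $[\delta,1-\delta]$ is contractible, which gives $[\delta,1-\delta]\to[-\delta,\delta]$. ∎

### 4.3 Algorithm for approximate floors

Theorem 8 gives no bound on the length of the word. We apply it once, and then increase the precision by rescaling.

**Proposition 9.** *For $\delta=2^{-n-3}$ with $n\ge0$, a word $r_\delta$ that is a $\delta$-floor can be computed in time polynomial in $n$.*

*Proof.* Fix a word $r$ that is a $\frac18$-floor. Let $\varepsilon_i=2^{-i-3}$ and

$$s_i(t)=2^{-i}\left(r(2^it)+\tfrac12\right),\qquad s_i'(t)=2^{-i}\,r\!\left(2^it+\tfrac12\right).$$

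Evaluating at the endpoints and using monotonicity gives, for every integer $j$,

$$s_i([j+\varepsilon_i,\,j+1-\varepsilon_i])\subseteq[j+3\varepsilon_i,\,j+1-3\varepsilon_i],\qquad s_i'([j\pm3\varepsilon_i])\subseteq[j\pm\varepsilon_i].$$

Since $3\varepsilon_i\ge\varepsilon_{i-1}$, these inclusions can be chained. The word $s_0\circ\dots\circ s_n$ maps $[j+\delta,j+1-\delta]$ into $[j+\frac38,j+\frac58]$. The word $s'_n\circ\dots\circ s'_0$ maps $[j\pm\frac38]$ into $[j\pm\delta]$. So we can take

$$r_\delta=s'_n\circ\dots\circ s'_0\circ\tau_{-1/2}\circ s_0\circ\dots\circ s_n .\qquad∎$$

## 5 Hardness of Nested Composition

In this section, we encode graph 3-colouring in a word. The argument of the word selects one point on a circle for each vertex (Section 5.1). The word then loses one unit for each well-separated pair of adjacent vertices that it examines (Section 5.2). Sections 5.3 and 5.4 derive the hardness of DELAY and EQUALITY.

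### 5.1 Properties of rates close to one

The second part of the next proposition is the digit-by-digit argument familiar from the study of powers of $3/2$ [17].

**Proposition 10.** *Given an integer $N\ge2$, one can compute, in time polynomial in $\log N$, integers $a,b$ of absolute value $O(N)$ such that $\omega=2^a3^b$ satisfies $1<\omega\le1+1/N$.*

*Moreover, for every positive integer $e$ and all reals $z_1,\dots,z_K$, there are arbitrarily large multiples $X$ of $e$ with*

$$\|\omega^vX-z_v\|\le e/N\qquad(v=1,\dots,K).$$

*Proof.* Compute a rational $\xi$ within $(2N)^{-2}$ of $\log_23$. Let $k/l$ be the last continued-fraction convergent of $\xi$ with $l\le2N$. Then $|l\xi-k|\le1/(2N)$, so $0<|l\log_23-k|\le1/N$. Let $\omega$ be whichever of $3^l/2^k$ and $2^k/3^l$ exceeds $1$. Then $\omega\le2^{1/N}\le1+1/N$.

Write $\omega=P/M$ in lowest terms, so that $1/M\le\omega-1\le1/N$. Start from $X=0$ and treat $v=1,\dots,K$ in order. Adding $jeM^{v-1}$ to $X$ leaves $\omega^{v'}X$ unchanged modulo $1$ for $v'<v$, and adds $jeP^v/M$ to $\omega^vX$. Since $P$ and $M$ are coprime, the integer $j$ can be chosen to make this increment any multiple of $e/M$ modulo $1$. So we can bring $\omega^vX$ within $e/M$ of $z_v$ modulo $1$. Finally, adding multiples of $eM^K$ preserves all the conditions. ∎

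### 5.2 Algorithm for encoding a graph

For programs, we start from exponentially large graphs with a regular structure.

**Definition 11 (Progression Graph).** A *progression graph* has vertices $0,\dots,K-1$ and is given by $K$ and a list of quadruples $(v,v',s,n)$ with $v\ne v'$, all in binary. A quadruple stands for the edges $\{v+is,\,v'+is\}$ with $0\le i<n$.

Deciding 3-colourability is NP-hard for explicit graphs [18]. The next statement is of a kind that is standard for periodically specified problems [19]. We prove the exact form that we need in Appendix B.

**Proposition 12.** *Deciding 3-colourability of progression graphs is NEXP-hard.*

We now give the main construction. Its use of points on a circle as colours comes from circular colouring [20] and periodic event scheduling [21].

**Theorem 13.** *Fix an integer $J\ge1$ and a rational $0<\varepsilon\le1/8$. Given a graph $\Gamma$, one can compute in polynomial time a word $V$ with the following properties.*

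- *(a) If $\Gamma$ is not 3-colourable, then $V$ is an $\varepsilon$-floor.*
- *(b) If $\Gamma$ is 3-colourable, then there are arbitrarily large even integers $x$ with $V([x+\varepsilon,\,x+1-\varepsilon])\subseteq[(x-J)\pm\varepsilon]$.*

*Given a progression graph, one can compute a program for such a word in polynomial time.*

*Proof.* We may assume that $\Gamma$ has an edge. An explicit graph is treated as a list of quadruples with $n=1$.

*Step 1: a closed walk.* Double all vertex numbers, insert the odd numbers between them as new vertices, and join consecutive numbers by an edge. The new vertices have degree two, so 3-colourability is unchanged. From now on, $\Gamma$ is the new graph and $K$ is its number of vertices.

For each doubled quadruple $(v,v',s,n)$, consider the walk from $0$ with increments

$$(+1)^{v}\ \big[(v'-v)\,(v-v')\,(+1)^s\big]^{n-1}\ (v'-v)\,(v-v')\ (-1)^{v+(n-1)s},$$

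where exponents denote repetition. Concatenate these walks and $(+1)^{K-1}(-1)^{K-1}$. The result is a closed walk $0=v_0,v_1,\dots,v_{2m}=0$ in $\Gamma$. It uses every edge, and does so equally often in both directions. We group its steps into $m$ pairs, each of which crosses one edge in the two directions.

*Step 2: the word.* Let $\delta$ be the largest power of $1/2$ not exceeding $\min\{\varepsilon,1/(36K)\}$. Let $H$ be the least power of $2$ with $H\ge m$. Put

$$w=\tfrac13-8\delta,\qquad \mu=\delta/H,\qquad N=6KHJ/\delta .$$

Take $\omega$ from Proposition 10. Then

$$\omega^K-1\le\frac{2K}{N}=\frac{\delta}{3HJ}. \tag{3}$$

With $\rho_i=\omega^{v_i-v_{i-1}}$, define

$$S_i(t)=r_\delta(\rho_it+w),\qquad W=S_{2m}\circ\dots\circ S_1,$$

$$U(t)=\frac{W(Ht)+m-\frac12}{H},\qquad V=(r_\mu\circ U)^J\circ r_\mu .$$

For an explicit graph, $K$, $m$ and $N$ are polynomially bounded, so $V$ has polynomial length. For a progression graph, they have polynomially many bits. The map $S_i$ depends only on the increment $v_i-v_{i-1}$, and there are polynomially many distinct increments. Repeated squaring, applied to $\lambda_{\rho_i}$ and to the patterns of Step 1, then gives a program of polynomial size.

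*Step 3: the action of $W$.* Let $X$ be any integer, and put $y_v=\omega^vX$. For $0<s<1/2$, let $n_X(s)$ be the number of the $m$ pairs whose edge $\{v,v'\}$ satisfies $\|y_v-y_{v'}\|>s$. We claim that

$$X-n_X(w-4\delta)-\delta\ \le\ W(t)\ \le\ X-n_X(w+4\delta)+\delta\qquad\text{for }t\in[X\pm\delta]. \tag{4}$$

Let $\Delta_i=y_{v_i}-y_{v_{i-1}}=(\rho_i-1)\,y_{v_{i-1}}$. Define two integer sequences by

$$k_0^\pm=X,\qquad k_i^\pm=k_{i-1}^\pm+\lfloor\Delta_i+w\pm4\delta\rfloor .$$

Since $0<w\pm4\delta<1/2$, we have $|k_i^\pm-y_{v_i}|\le i$. By (3),

$$|\rho_ik^\pm_{i-1}-k^\pm_{i-1}-\Delta_i|=|\rho_i-1|\cdot|k_{i-1}^\pm-y_{v_{i-1}}|\le\frac{2m\delta}{3HJ}\le\delta .$$

Let $t_0=t$ and $t_i=S_i(t_{i-1})$. Suppose that $k^-_{i-1}-\delta\le t_{i-1}\le k^+_{i-1}+\delta$. As $\rho_i\le2$, the last estimate gives

$$k^-_{i-1}+\Delta_i-3\delta\ \le\ \rho_it_{i-1}\ \le\ k^+_{i-1}+\Delta_i+3\delta .$$

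Then (2) yields $k_i^--\delta\le t_i\le k_i^++\delta$. By induction, this holds for $i=2m$.

For every real $\Delta$ and $0<s<1/2$, the sum $\lfloor\Delta+s\rfloor+\lfloor-\Delta+s\rfloor$ equals $-1$ if $\|\Delta\|>s$, and $0$ otherwise. Summing over the $m$ pairs gives $k_{2m}^\pm=X-n_X(w\pm4\delta)$. This proves (4).

*Step 4: proof of (a).* Suppose that $n_X(w-4\delta)=m$ for some $X$. Then every edge satisfies

$$\|y_v-y_{v'}\|>\tfrac13-12\delta\ge\tfrac13-\tfrac1{3K}.$$

Modulo $1/3$, the $K$ points $y_v$ avoid some open arc of length $1/(3K)$. Modulo $1$, they therefore lie in three closed arcs of length $\frac13-\frac1{3K}$. Adjacent vertices lie in different arcs, so $\Gamma$ is 3-colourable.

Hence, if $\Gamma$ is not 3-colourable, then $n_X(w-4\delta)\le m-1$ for all $X$. For any integer $x$, we apply (4) with $X=Hx$ and get

$$U([x\pm\mu])\subseteq\left[x+\frac{\frac12-\delta}{H},\ x+\frac{m-\frac12+\delta}{H}\right]\subseteq[x+\mu,\,x+1-\mu].$$

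So $r_\mu\circ U$ maps $[x\pm\mu]$ into itself. Thus $V$ is a $\mu$-floor, and in particular an $\varepsilon$-floor.

*Step 5: proof of (b).* Let $\chi$ be a proper colouring with values in $\{0,1,2\}$ and $\chi(0)=0$. Proposition 10 with $e=2H$ gives arbitrarily large even $x$ such that

$$\|\omega^vHx-\chi(v)/3\|\le2H/N\le\delta/3\qquad\text{for all vertices }v .$$

Let $0\le j<J$ and $X=H(x-j)$. By (3), replacing $Hx$ with $X$ moves each of these points by at most $\delta/3$ modulo $1$. Every edge therefore satisfies $\|y_v-y_{v'}\|\ge\frac13-2\delta>w+4\delta$. Both counts in (4) equal $m$, and

$$U([(x-j)\pm\mu])\subseteq\left[\left(x-j-\tfrac1{2H}\right)\pm\mu\right]\subseteq[x-j-1+\mu,\ x-j-\mu].$$

So $r_\mu\circ U$ maps $[(x-j)\pm\mu]$ into $[(x-j-1)\pm\mu]$. The initial $r_\mu$ maps $[x+\varepsilon,x+1-\varepsilon]$ into $[x\pm\mu]$, and (b) follows. ∎

### 5.3 Hardness of delay bounds

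**Theorem 14.** *Let $g$ be a non-UA curve and $J\ge3$ a fixed integer. Given an expression for $\beta$ over $\mathcal B_g$ that uses only composition, it is NP-hard to distinguish $h(\lambda_1,\beta)\ge J$ from $h(\lambda_1,\beta)\le2$. For programs, the same task is NEXP-hard.*

*Proof.* Take $V$ from Theorem 13 with $\varepsilon=1/8$, and let $\beta(t)=[V(t+L)-L]^+$ as in Proposition 6.

If $\Gamma$ is not 3-colourable, then (2) gives $V(t)\ge t-2$ for all $t$. So $\beta(t+2)\ge t$, and $h(\lambda_1,\beta)\le2$.

If $\Gamma$ is 3-colourable, choose $x>L+J$ as in (b), and let $t=x+\frac12-L-J$. Then $\beta(t+J)\le t-\frac38$, so $h(\lambda_1,\beta)\ge J$. ∎

In particular, unless P = NP, no polynomial-time method guarantees a constant approximation factor for the delay bound. This includes methods that replace UPP curves by UA bounds.

**Remark 15.** The rates $3$ and $1/3$ cannot in general be dropped from Theorem 14, unless P = NP. Take $g(t)=\lfloor t\rfloor$. Without these rates, every composition has the form $\max\{z,\,2^at+y\}$ or $\max\{z,\,2^a\lfloor2^bt+y\rfloor+y'\}$. This follows by induction from the identities

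$$\lfloor k\lfloor s\rfloor+y\rfloor=k\lfloor s\rfloor+\lfloor y\rfloor,\qquad \left\lfloor\frac{\lfloor s\rfloor+y}{k}\right\rfloor=\left\lfloor\frac{s+\lfloor y\rfloor}{k}\right\rfloor$$

for positive integers $k$. The parameters, and hence $h(\lambda_1,\beta)$, can be computed in polynomial time.

### 5.4 Hardness of equality

For EQUALITY, the errors of the approximate floors must cancel exactly. This is where we use the pseudo-inverse. The second case below tests disjointness of supports by a commutator, a standard device for groups of homeomorphisms. Commutators also drive the hardness proofs in [12, 13].

**Theorem 16.** *For every non-UA curve $g$, there is a fixed curve $e_g$, itself the value of an expression over $\mathcal B_g$, with the following property. Deciding equality with $e_g$ is coNP-hard for expressions over $\mathcal B_g$, and coNEXP-hard for programs. If $g$ is ultimately continuous and strictly increasing, then $e_g$ is the identity.*

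*Proof.* We use Theorem 13 with $J=1$, for a constant $\varepsilon$ chosen below. In each of two cases, we construct a word $E$, which may contain $G^{-1}_\downarrow$, and a fixed map $E_0$ that commutes with $\tau_p$. They will satisfy:

- if $\Gamma$ is not 3-colourable, then $E=E_0$;
- if $\Gamma$ is 3-colourable, then $E(t)\ne E_0(t)$ for arbitrarily large rational $t$.

Proposition 6 then gives the theorem with $e_g=[E_0]^+$ on $\mathbb Q_+$, because $L$ is a multiple of $p$. Any one graph that is not 3-colourable supplies an expression for $e_g$.

*Case 1: $G$ has a jump or a constant segment.* One of $G$ and $G^{-1}_\downarrow$, say $F$, then has a constant segment, and the other, say $\Phi$, has a jump. Both commute with $\tau_p$ everywhere, and with $\tau_1$ at points of continuity.

If $\Phi$ jumps at $t_0$, its only possible value in $]\Phi(t_0^-),\Phi(t_0^+)[\,+\,j$ is $\Phi(t_0+j)$. These values fall into at most $p$ classes modulo $1$, so the range of $\Phi$ avoids an interval modulo $1$. Apply a suitable dyadic translation after $\Phi$, and another before $F$. We may then assume that, for some $0<\varepsilon\le1/8$ and every integer $j$:

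- $\Phi$ takes no value in $[j\pm\varepsilon]$;
- $F$ equals $j+F(0)$ on $[j\pm\varepsilon]$.

Let $E=F\circ V\circ\Phi$ and $E_0=\lfloor\Phi\rfloor+F(0)$. In case (a) of Theorem 13, $E=E_0$. In case (b), $E(t)=E_0(t)-1$ whenever $\lfloor\Phi(t)\rfloor=x$. Such rational $t$ exist for every $x$, since we can translate any rational point of continuity by integers.

*Case 2: $G$ is continuous and strictly increasing.* Now $G^{-1}_\downarrow=G^{-1}$, and the words form a group of piecewise affine homeomorphisms. The *support* of a word is the set of points that it moves.

We first construct a word with small support. The map $G$ has two segments with different slopes $\sigma_1$ and $\sigma_2$. For a small dyadic $\eta>0$, let

$$k=G^{-1}\circ\tau_\eta\circ G,\qquad b_0=\tau_{-\eta}\circ k^{-1}\circ\tau_\eta\circ k .$$

If $\eta$ is small enough, the middle half of the $i$-th segment is longer than $\eta$, and $k(t)=t+\eta/\sigma_i$ on it. Hence $b_0$ fixes an interval pointwise. If $b_0$ were the identity, then $k(t)-t$ would be $\eta$-periodic and therefore constant, contradicting $\sigma_1\ne\sigma_2$. Also, $b_0$ commutes with $\tau_1$.

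After conjugation by a dyadic translation, $b_0$ fixes $\mathbb Z+[-\delta_0,\delta_0]$ pointwise, for some $0<\delta_0\le1/16$. Let $r$ be a $\delta_0$-floor from Theorem 8, and put

$$b=\lambda_2\circ r\circ b_0\circ r^{-1}\circ\lambda_{1/2}.$$

This word commutes with $\tau_2$, and its support is a non-empty subset of $2\mathbb Z+[-\frac18,\frac18]$. Pick a dyadic $z\in[-\frac18,\frac18]$ that $b$ moves, and define

$$b_1=\tau_{1/2}\circ b\circ\tau_{-1/2},\qquad b_2=\tau_{1-z}\circ b\circ\tau_{z-1}.$$

The support of $b_1$ lies in $2\mathbb Z+[\frac38,\frac58]$. The support of $b_2$ lies in $2\mathbb Z+[1\pm\frac14]$, and it contains $2\mathbb Z+[1\pm\varepsilon]$ for some $0<\varepsilon\le1/8$. With this $\varepsilon$, let

$$u=V\circ b_1\circ V^{-1},\qquad E=u^{-1}\circ b_2^{-1}\circ u\circ b_2,$$

and let $E_0$ be the identity.

In case (a), the support of $u$ lies in $2\mathbb Z+[-\varepsilon,\varepsilon]$. It is disjoint from that of $b_2$, so $E$ is the identity.

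In case (b), the support of $u$ has a connected component $I\subseteq[(x-1)\pm\varepsilon]$, where $x-1$ is odd. Suppose that $u$ commutes with $b_2$. Then all the intervals $b_2^n(I)$ are components of the support of $u$. They are pairwise distinct, since the increasing map $b_2$ moves the left endpoint of $I$. They all lie in $[(x-1)\pm\frac14]$. This is impossible, because $u$ has finitely many pieces there. So $E$ is not the identity.

Finally, $E$ is pseudo-periodic on all of $\mathbb R$, and its long-term slope is $1$ because it is a commutator. Hence $E(t)-t$ is periodic and continuous, and it is non-zero at arbitrarily large rational $t$. ∎

This completes the proof of Theorem 4. It also limits what minimization can achieve for a whole expression, whether it is done a priori or after each operator as in [8].

**Corollary 17.** *Let $g$ be a non-UA curve, and consider deterministic algorithms that output a representation of the value of their input.*

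1. *Unless P = NP, no such algorithm for expressions over $\mathcal B_g$ runs in time polynomial in the size of the input and of a smallest representation of the value.*
2. *There is a constant $a>0$ such that every such algorithm for programs over $\mathcal B_g$ takes more than $2^{n^a}$ steps on infinitely many programs whose value is $e_g$. Here $n$ is the size of the program.*

*Proof.* Suppose that an algorithm meets the stated time bound on the inputs with value $e_g$, with finitely many exceptions. Run it with that time limit. If it does not finish, the value differs from $e_g$. Otherwise, compare its output with the fixed curve $e_g$, in time polynomial in the size of the output.

In the first case, this decides a coNP-hard problem in polynomial time. For the second, the time hierarchy theorem gives a language in EXP that cannot be decided in time $2^{O(n)}$. By Theorem 16, it reduces to programs of size $O(n^k)$ for some $k$. Taking $a=1/k$ gives a contradiction. ∎

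## 6 Proof of Concept

The constructions above use translations freely. In this section, we show that hardness also occurs in two concrete families that offer no translations.

Both reductions start from COVERING, which asks whether given residue classes $a_i \bmod m_i$ cover $\mathbb Z$. This problem is coNP-hard even with moduli in unary, by the encoding of Stockmeyer and Meyer [22]. That encoding assigns a small prime to each variable of a 3-CNF formula and lists all residues other than $0$ and $1$ modulo that prime. For each clause, it also lists the residue that falsifies it, modulo the product of its primes.

Let $\Pi=\prod_i m_i$. For integers $m\ge1$ and $x$, we use the identity

$$D_m(x):=\left\lfloor\left\lfloor x\cdot\frac{m+1}{m}\right\rfloor\frac{m}{m+1}\right\rfloor=\begin{cases}x&\text{if }m\mid x,\\ x-1&\text{otherwise.}\end{cases} \tag{5}$$

To check it, write $x=km+l$ with $0\le l<m$. The inner floor is $k(m+1)+l$, so the outer one is $\lfloor x-l/(m+1)\rfloor$.

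A *simple arithmetic expression* [11] applies to a non-negative integer $x$ a sequence of multiplications and integer divisions by positive integer constants, written in binary.

**Theorem 18.** *Equivalence of simple arithmetic expressions is coNP-complete.*

*Proof.* Membership follows from Proposition 5, after replacing $x$ by $\lfloor t\rfloor$.

For hardness, choose distinct times $j_i\equiv2a_i\pmod{2m_i}$ in $\{0,\dots,\ell-1\}$, with $\ell\ge2$ polynomially bounded. Let $N=2\ell\Pi$. We define two expressions, each applying one map of the form (5) at each of the times $0,\dots,\ell-1$:

- $E_1$ applies $D_{2m_i}$ at time $j_i$, and $D_N$ at all other times;
- $E_2$ applies $D_2$ at time $0$, and $D_N$ at all other times.

Both commute with adding $N$, so it suffices to compare them for $0\le x<N$.

Let $E_1'$ and $E_2'$ be the maps of $\mathbb Z$ obtained by replacing each $D_N$ with $x\mapsto x-1$. The two versions of a step agree for $0<x<N$. No step increases its argument, and every $D_m$ fixes $0$. Hence $E_1(x)=[E_1'(x)]^+$ and $E_2(x)=[E_2'(x)]^+$ for $0\le x<N$.

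To evaluate $E_1'$, follow the sum $y$ of the current value and the current time. It starts at $x$. It increases by one at time $j_i$ if $y\equiv2a_i\pmod{2m_i}$, and is otherwise unchanged. Once it is odd, it never changes again. So $E_1'(x)=x-\ell+1$ if $x$ is even and $x/2$ is covered, and $E_1'(x)=x-\ell$ otherwise. Likewise, $E_2'(x)=x-\ell+1$ for even $x$, and $E_2'(x)=x-\ell$ for odd $x$.

If the classes cover $\mathbb Z$, then $E_1=E_2$. If they do not, some even $x$ with $\ell\le x<\ell+2\Pi\le N$ has $x/2$ uncovered, and $E_1(x)\ne E_2(x)$. ∎

The proof of concept in [6] composes the curve of one round-robin scheduler with a constant-rate curve. We now consider a hierarchy of schedulers. For Weighted Round-Robin with unit packets, a class of weight $q$ that competes with total weight $Q$ is described by the following continuous curve $\psi_{q,Q}$ [5, Theorem 8.6]. It is zero on $[0,Q]$, has slope $1$ on $[Q,Q+q]$, and repeats with length $q+Q$ and height $q$. Its lower pseudo-inverse is $y\mapsto y+Q\lceil y/q\rceil$.

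**Theorem 19.** *Given positive integers $q_i,Q_i,R,D$ in binary, it is coNP-complete to decide whether $h(\lambda_1,\beta)\le D$ for*

$$\beta=\psi_{q_1,Q_1}\circ\dots\circ\psi_{q_n,Q_n}\circ\lambda_R .$$

*Proof.* Membership follows from Proposition 5. For hardness, let $C_s(t)=s\lceil t/s\rceil$. By (5), for integers $x$,

$$C_1(C_{m/(m+1)}(x))=-D_m(-x),$$

which is $x$ if $m\mid x$, and $x+1$ otherwise.

Choose distinct times $j_i\equiv-a_i\pmod{m_i}$ in $\{0,\dots,\ell-1\}$, with $\ell$ polynomially bounded. Put $k_{j_i}=m_i$, and put $k_j=\Pi+\ell$ for all other $j$. Let $E$ apply $C_1$, and then $C_1\circ C_{k_j/(k_j+1)}$ for $j=0,\dots,\ell-1$.

For an integer $x$, we have $E(x)=x+\ell$ if $k_j\nmid x+j$ for all $j$, and $E(x)\le x+\ell-1$ otherwise. The first alternative never holds for a covered $x$, and it holds for every uncovered $x$ in $[1,\Pi]$. Hence $\sup_{t\ge0}(E(t)-t)$ is at most $\ell$ if the classes cover $\mathbb Z$, and equals $\ell+1$ if they do not.

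Multiply all step sizes by $B=\prod_j(k_j+1)\ge2$. This gives $E'=C_{s_n}\circ\dots\circ C_{s_1}$ with integer $s_i$, and multiplies the supremum by $B$. Now put

$$\rho=1+\max_is_i,\qquad q_i=\rho^{i-1}s_i,\qquad Q_i=(\rho-1)q_i,\qquad R=\rho^n .$$

The lower pseudo-inverse of $\psi_{q_i,Q_i}$ maps $\rho^{i-1}z$ to $\rho^i\tilde C_i(z)$, where

$$\tilde C_i(z)=C_{s_i}(z)-\frac{C_{s_i}(z)-z}{\rho}.$$

All the curves composed in $\beta$ are continuous, so $\beta^{-1}_\downarrow$ is the composition of their lower pseudo-inverses in reverse order. That is, $\beta^{-1}_\downarrow=\tilde C_n\circ\dots\circ\tilde C_1$.

We have $\lceil\tilde C_i(z)\rceil=C_{s_i}(z)=C_{s_i}(\lceil z\rceil)$, so $\lceil\beta^{-1}_\downarrow\rceil=E'$ by induction. By (1), the delay bound is at most $B\ell$ if the classes cover $\mathbb Z$, and at least $B\ell+B-1>B\ell$ if they do not. Take $D=B\ell$. ∎

## 7 Conclusions

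We have classified the sets of operands for which nested composition and pseudo-inverses are tractable, among sets of finite-valued, non-decreasing, unbounded UPP curves that contain the rate-latency curves and $\gamma_{1,1}$. Unless P = NP, delay bounds and equality can be checked in polynomial time exactly when all operands are UA. The special case identified in [6] is therefore maximal in this sense. The reason is that any periodic deviation from a straight line, however small, can be amplified by composition into an approximate floor function.

These are worst-case results for deeply nested expressions, and the constants in the reductions depend on $g$. They leave room for faster algorithms on shallow expressions, and on operand sets with restricted rates such as the one in Remark 15. Theorem 19 uses exponentially large weights, and we do not know whether it remains true when the weights are written in unary.

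## Appendix A: Upper Bounds

We prove Proposition 5. A program unfolds into an expression of at most exponential size, so it suffices to treat expressions.

**Size of the numbers.** Say that a curve $f$ has *bounds* $(Q,Z)$, for positive integers $Q$ and $Z$, if the following hold for some choice of breakpoints that includes $0$.

1. Every breakpoint $t$, and the values $f(t)$ and $f(t^\pm)$ at it, lie in $\frac1Q\mathbb Z$.
2. Every non-constant segment $y=st+b$ has $s,\ b,\ 1/s,\ b/s\in\frac1Q\mathbb Z$.
3. The curve is pseudo-periodic with integer length and height at most $Q$, from a start $T$ with $T\le Z$ and $f(T)\le Z$.

Every operand has bounds of polynomial bit size. Condition 2 implies $s\le Q$, and condition 3 implies

$$f(t)\le Z+Q(t+1),\qquad f(Z+Q(y+1))>y. \tag{6}$$

A pseudo-inverse reflects the graph, so it preserves conditions 1 and 2. It exchanges length and height, with start $f(T)+1$. By (6), it has bounds $(Q,4QZ)$.

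Now let $f$ and $g$ have bounds $(Q_f,Z)$ and $(Q_g,Z)$, and put $Q=Q_fQ_g$. A breakpoint of $f\circ g$ is either a breakpoint of $g$, or has the form $y/s-b/s$ for a breakpoint $y$ of $f$ and a segment $st+b$ of $g$. Substitution then gives conditions 1 and 2 for $Q$. The length $d_fd_g$ and the height $c_fc_g$ are valid from the start $Z+Q(Z+1)$. By (6), $f\circ g$ has bounds $(Q,7Q^3Z)$.

It follows that we can compute in polynomial time one pair $(Q,Z)$ that bounds all subexpressions, together with a length and a height for each.

**Evaluation at a point.** A *ray* is a set $\{y\ge a\}$ or $\{y>a\}$ in $\mathbb Q_+$. We answer two kinds of query recursively: the value at a point, and the preimage of a ray, which is again a ray.

For an operand, both are read from its representation. For a composition, both take one query to each argument. The value of a pseudo-inverse of $f$ is the endpoint of one preimage under $f$. Preimages under a pseudo-inverse follow from

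$$f^{-1}_\downarrow(y)>t\iff f(s)<y\text{ for some }s>t,$$

$$f^{-1}_\downarrow(y)\ge t\iff f(s)<y\text{ for all }0\le s<t,$$

and from the same equivalences for $f^{-1}_\uparrow$ with $f(s)\le y$. Apart from the trivial ray $\mathbb Q_+$, we thus need a one-sided limit of $f$ at $t$, and whether $f$ is locally constant on that side.

One value query gives both. Let $t\in\frac1q\mathbb Z$ and $\eta=1/(2Q^2q)$. There is no breakpoint in $]t,t+\eta]$, so

$$f(t^+)\in\tfrac1{Qq}\mathbb Z,\qquad 0\le f(t+\eta)-f(t^+)\le\tfrac1{2Qq}.$$

Rounding $f(t+\eta)$ down to $\frac1{Qq}\mathbb Z$ yields $f(t^+)$. The curve is locally constant to the right of $t$ exactly when no rounding is needed. The left side is symmetric.

Each subexpression therefore receives at most one query. Each query multiplies denominators by at most $Q^{O(1)}$, and magnitudes are controlled by (6). Evaluation at a point thus takes polynomial time.

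**Certificates.** Two curves with bounds $(Q,Z)$ have a common length of at most $Q^2$. If they differ, they differ on $[0,Z+Q^2]$. Both are affine between consecutive points of $\frac1Q\mathbb Z$, so they then differ at a point of $\frac1{3Q}\mathbb Z$ in this range. Hence EQUALITY is in coNP.

For DELAY, let $u=\beta^{-1}_\downarrow\circ\alpha$ have bounds $(Q,Z)$. By (1), $h(\alpha,\beta)>D$ exactly when $u(t)>t+D$ for some $t$. This always happens if the height of $u$ exceeds its length. Otherwise, if it happens at all, it happens for some $t\le Z+Q$. Between consecutive points of $\frac1Q\mathbb Z$, the condition is a linear inequality with coefficients of polynomial bit size. So there is a witness of polynomial size, and DELAY is in coNP.

**UA operands.** For a UA curve $f$, let $\nu(f)$ be the sum of three counts:

- the number of maximal strictly increasing affine pieces;
- the number of values that $f$ takes on a non-degenerate interval;
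- the number of one-sided discontinuities.

Each count is subadditive under composition $f\circ g$, as follows.

For the first count, the increasing pieces of $f\circ g$ come from intersecting the domains of the increasing pieces of $f$ with the images of those of $g$. Two families of $a$ and $b$ disjoint intervals have at most $a+b$ non-empty intersections.

For the second, a constant value of $f\circ g$ is either a constant value of $f$, or the image under $f$ of a constant value of $g$.

For the third, suppose that $f\circ g$ is discontinuous on one side of $t$, while $g$ is continuous on that side. Then $g$ is strictly increasing there, and $f$ is discontinuous on the same side of $g(t)$. This one-sided discontinuity of $f$ determines $t$.

A pseudo-inverse preserves the first count. It has at most one constant value for each point of discontinuity of $f$, plus possibly the value $0$. Being continuous from one side, it has at most one one-sided discontinuity for each constant value of $f$. So it increases $\nu$ by at most $1$.

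Every subexpression therefore has linearly many maximal pieces, described by numbers of polynomial bit size. We compute these lists bottom-up, by reflection and by composition of segments, merging collinear neighbours after each operator. Both problems are then decided by scanning the resulting lists, using (1) for DELAY. ∎

## Appendix B: Colouring of Progression Graphs

We prove Proposition 12. The following tiling problem is NEXP-complete [23, Problem 20.2.10]. We are given a finite set $\Sigma$, relations $R_h,R_v\subseteq\Sigma^2$, a tile $a^*\in\Sigma$, and $N$ in binary. The question is whether some $N\times N$ array over $\Sigma$ has $a^*$ in its first cell, all horizontally adjacent pairs in $R_h$, and all vertically adjacent pairs in $R_v$.

Write the array row by row, ending each row with a new symbol $\#$. Tilings then correspond to strings $a_0,\dots,a_{N(N+1)-1}$ that satisfy the following conditions wherever the indices are in range:

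- $a_0=a^*$, $a_N=\#$, and $a_i\ne\#$ for $i<N$;
- the pair $(a_i,a_{i+1})$ lies in $R_h$ or contains $\#$;
- the pair $(a_i,a_{i+N+1})$ lies in $R_v$ or equals $(\#,\#)$.

Introduce a Boolean variable for each position and symbol. Add clauses that require at least one symbol at each position, and that exclude the forbidden symbols and pairs. The formula is satisfiable exactly when a tiling exists. It consists of polynomially many clause patterns, each repeated over an interval of positions.

Now apply the usual reduction from satisfiability to 3-colouring [18]. It uses a triangle to name the three colours, one gadget for each variable, and one gadget for each clause. We give each position its own copy of the triangle. We join each vertex of this copy to the two differently named vertices of the next copy, which forces all copies to be coloured alike. Each gadget is attached to the triangle of the first position that it involves.

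Give every position a block of $s$ consecutive vertex numbers, with $s$ polynomially bounded and the same layout in every block. The block holds the triangle and the gadgets of that position, and unused vertices remain isolated. Each kind of edge then repeats with stride $s$ over an interval of positions, so it is described by one quadruple. The result is a progression graph of polynomial description size, which is 3-colourable exactly when a tiling exists. ∎
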